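# Inadmissibility of BIC for Gaussian Models With Unknown Variance Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian evidence has been recommended to frequentists as a replacement for BIC in choosing the variance structure of a Gaussian sample. We ask whether BIC can be beaten outright, by a rule that finds the true structure at least as often at every parameter value and more often at some. The answer depends on chordless cycles. For selection among all Gaussian graphical models on $d\ge4$ variables, AIC, BIC and every other criterion with a strictly increasing dimension penalty are inadmissible at every sample size $n\ge d$. The likelihood ratio test of independence, or of sphericity, against any non-decomposable graph is likewise inadmissible at every level. In contrast, for decomposable candidates and $n\ge2d^2$, each such criterion is exactly an evidence rule for suitable proper priors, and is admissible. For these sample sizes this classifies all lists of graphs closed under edge deletion. The negative results are proved by continuing the decision boundary to complex sample correlations.

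*Keywords:* Model selection, admissibility, Bayesian evidence, covariance selection, likelihood ratio test

## 1 Introduction

The usual way to choose among finitely many parametric models is to maximize

$$\text{maximized log-likelihood}-\operatorname{pen}(\text{dimension}).\tag{1}$$

AIC (Akaike, 1974), BIC (Schwarz, 1978) and the extended BIC (Foygel and Drton, 2010) all have this form. Rougier and Priebe (2021) argued that frequentists should maximize the evidence instead. Pisano, Naiman and Priebe (2021) developed that argument for a Gaussian variance matrix that is either constant diagonal (Model C), diagonal (Model D) or arbitrary (Model A), and reported simulations favoring the evidence in small samples.

Those simulations average over a prior. A frequentist who does not accept the prior would need a rule that improves on BIC at all parameter values simultaneously. We show that for Models C, D and A no such rule exists when $n>d$, because BIC is then itself an evidence rule. If any one non-decomposable graphical model is added to the list, such a rule exists for every $n\ge d$. One also exists in the covariance selection problem of Dempster (1972) as soon as there are four variables.

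The closest earlier work concerns tests. Kiefer and Schwartz (1965) showed that the classical likelihood ratio tests of independence and sphericity are proper Bayes, and our positive result extends their construction. Takada (1982) proved admissibility of several variable selection rules in regression. For a linear hypothesis in an exponential family, Matthes and Truax (1967) showed that admissible tests have convex acceptance sections. Likelihood ratio tests always satisfy that condition, so it cannot exclude them.

Finer complete classes for invariant problems were obtained by Marden and Perlman (1980), Brown and Marden (1989) and Cohen and Marden (1989). Our necessary condition is a conditional version of their integral representations. Analytic continuation was used in testing problems by Linnik (1968). The new step here is to follow a smooth, strictly convex decision boundary onto a second branch of the likelihood equations, where it contradicts the representation. To our knowledge, no likelihood ratio test between Gaussian graphical models was previously known to be inadmissible.

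Section 2 gives a sufficient condition and a necessary condition for admissibility. Section 3 states the inadmissibility theorems and works through the smallest example. Section 4 discusses their scope. The proofs are in the appendices.

### 1.1 Notation and Terminology

We observe $X_1,\dots,X_n$ i.i.d. $N_d(0,\frac12K^{-1})$, where $K$ is the half-precision and $n\ge d$. Put $S=\sum_iX_iX_i^\top$ and $\langle K,S\rangle=\operatorname{tr}(KS)$. The likelihood is $\pi^{-nd/2}|K|^{n/2}e^{-\langle K,S\rangle}$.

A *structure* is a linear space $L$ of symmetric matrices containing $I$. Its model is $K\in L^+$, the positive definite part of $L$. We identify a graph $G$ on $d$ vertices with the structure $L_G$ in which $K_{ij}=0$ for distinct non-adjacent $i,j$. Models C, D and A are $\mathbb RI$, the empty graph and the complete graph. A graph is *decomposable* if it has no chordless cycle of length at least four.

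There is a unique positive definite $\hat\Sigma_L(S)$ with $\hat\Sigma_L(S)-S\perp L$ and $\hat\Sigma_L(S)^{-1}\in L$ (Dempster, 1972; Sturmfels and Uhler, 2010). Its determinant $p_L(S)$ is real analytic and satisfies

$$p_L(S)=\max\{|\Sigma|:\Sigma\succ0,\ \Sigma-S\perp L\},\qquad -\log p_L(S)=d+\max_{K\in L^+}\{\log|K|-\langle K,S\rangle\}.\tag{2}$$

For a forest, $p_G(S)=\prod_iS_{ii}\prod_{ij\in G}(1-r_{ij}^2)$, where the $r_{ij}$ are the correlations of $S$.

Fix a finite list of distinct structures. A *penalized likelihood rule* maximizes (1) for a strictly increasing penalty, which may depend on $n$ and $d$. Equivalently, it minimizes

$$\kappa(\dim L)\,p_L(S),\qquad \kappa=\exp(2\operatorname{pen}/n).\tag{3}$$

Ties have probability zero. Otherwise two of the analytic functions $\log p_L$ would have the same gradient $\hat\Sigma_L^{-1}$, whose range is $L^+$.

A possibly randomized rule $\delta'$ *dominates* $\delta$ if

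$$P_K(\delta'\text{ selects }L)\ge P_K(\delta\text{ selects }L)$$

for every candidate $L$ and every $K\in L^+$, with strict inequality somewhere. By continuity, it is equivalent to consider only those $K$ for which $L$ is the smallest correct candidate. A rule is *admissible* if no rule dominates it. For two nested candidates this is ordinary admissibility of tests, and the penalized likelihood rules are the likelihood ratio tests with nontrivial critical values.

An *evidence rule* maximizes $w_LE_L$, where $w_L>0$, $E_L$ is the likelihood integrated against a proper prior on $L^+$, and ties have probability zero. Such a rule is the unique Bayes rule for zero-one loss, and so is admissible.

## 2 Evidence and Admissibility

### 2.1 Penalized Likelihood as Evidence

BIC is usually described as an approximation to the log-evidence. For decomposable graphs, the decisions it makes are exactly those of an evidence rule.

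**Theorem 2.1.** *Let $n\ge2d^2$.*

*(a) If each candidate is Model C or a decomposable graph, then every penalized likelihood rule is an evidence rule.*

*(b) If the list consists of a decomposable graph $L_1$ and any structure $L_0\subset L_1$, then every penalized likelihood rule is admissible.*

*In (a), $n\ge d+1$ suffices for the list C, D, A, and $n\ge5$ suffices when $d\le3$.*

The priors depend on $n$ but not on the penalty, which enters only through the weights $w_L$.

### 2.2 A Necessary Condition for Nested Structures

Suppose that at some $S_0\succ0$ the minimum of (3) is attained by exactly two candidates, and that they are nested, $L_0\subset L_1$. We call $S_0$ a *tie point* for this pair. Put

$$\Sigma_0=\hat\Sigma_{L_0}(S_0),\qquad V=L_1\cap L_0^\perp,\qquad c=\frac{\kappa(\dim L_0)}{\kappa(\dim L_1)}\in(0,1).$$

Hold the sufficient statistic of $L_0$ fixed. The remaining statistic of $L_1$ then ranges over the bounded open convex set

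$$\mathcal E=\{v\in V:\Sigma_0+v+N\succ0\text{ for some }N\perp L_1\}.$$

On $\mathcal E$, define $\Lambda(v)=\max_N|\Sigma_0+v+N|/|\Sigma_0|$, the maximum being over these $N$. The function $\log\Lambda$ is analytic and strictly concave. It has maximum $0$ at $v=0$ and tends to $-\infty$ at the boundary. Criterion (3) prefers $L_0$ to $L_1$ where $\Lambda>c$.

Let $a=nd/2$, and define

$$g_s(w)=\frac{(1+sw)^{-a}-1+asw}{s^2}\quad(s>0),\qquad g_0(w)=\frac{a(a+1)}2w^2.$$

Let $\mathcal B$ be the set of pairs $(s,\omega)$, with $s\ge0$ and $\omega$ a unit vector in $V$, such that $1+s\langle\omega,v\rangle>0$ throughout $\mathcal E$. It is compact because $\mathcal E$ is open and contains $0$.

**Theorem 2.2.** *Suppose an admissible penalized likelihood rule has a tie point for $L_0\subset L_1$, with $\dim V\ge2$. Then there are $\alpha\in\mathbb R$, $\beta\in V$ and a finite positive measure $\nu$ on $\mathcal B$ such that*

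$$\Psi(v)=\alpha+\langle\beta,v\rangle+\int g_s(\langle\omega,v\rangle)\,\nu(ds,d\omega)\tag{4}$$

*vanishes on $\{\Lambda=c\}$ and is negative on $\{\Lambda>c\}$.*

Formula (4), with the principal branch of the power, extends $\Psi$ holomorphically to the tube $\mathcal E+iV$. Since $\operatorname{Re}g_s(w)\le g_s(\operatorname{Re}w)$, the extension satisfies

$$\operatorname{Re}\Psi(v)\le\Psi(\operatorname{Re}v).\tag{5}$$

In particular, no complex zero of $\Psi$ has its real part in $\{\Lambda>c\}$.

## 3 Inadmissibility for Gaussian Precision

### 3.1 One Graph Between Models D and A

**Theorem 3.1.** *Let $G$ be a non-decomposable graph. Let the list consist of $G$, at least one of Models C and D, and possibly Model A. Then every penalized likelihood rule is inadmissible, for every $n\ge d$.*

*In particular, the likelihood ratio tests of independence and of sphericity against $G$ are inadmissible at every level in $(0,1)$.*

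Together with Theorem 2.1, this shows that for $n\ge2d^2$ these tests are admissible if and only if $G$ is decomposable.

**Example.** Test independence against the four-cycle, and suppose the test is admissible. Consider the edge correlations

$$r_{12}=r_{34}=\frac{s+t}2,\qquad r_{23}=r_{41}=\frac{s-t}2.$$

If both missing correlations equal $x$, the correlation matrix has eigenvalues $1+x\pm s$ and $1-x\pm t$. Its determinant is stationary in $x$, with value $c$, when

$$s^2=(1+x)^2-\sqrt{c\,\frac{1+x}{1-x}},\qquad t^2=(1-x)^2-\sqrt{c\,\frac{1-x}{1+x}}.$$

For $x$ near $0$, the four points $(\pm s,\pm t)$ are real and lie on $\{\Lambda=c\}$. For all $x\in[0,1)$ they lie in the tube, because $|\operatorname{Re}s|<1+x$ and $|\operatorname{Re}t|<1-x$. The product of the four values of $\Psi$ is analytic in $x$, so it vanishes on $[0,1)$.

For $x$ near $1$, both $s^2$ and $t^2$ are negative. Thus $\Psi$ has a purely imaginary zero. This contradicts (5), since $\Psi(0)<0$.

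### 3.2 Covariance Selection

In a large list, the region assigned to a cycle need not border the region assigned to Model D. It does border the region of a certain subgraph with two fewer edges, and this is enough.

**Theorem 3.2.** *Let the list be a family of graphs closed under edge deletion, with or without Model C. If it contains a non-decomposable graph, then every penalized likelihood rule is inadmissible, for every $n\ge d$.*

This covers all graphs on $d\ge4$ vertices, as well as the sublists with maximum degree at most $\Delta\ge2$ or with at most $e\ge4$ edges. Combining Theorems 2.1 and 3.2 gives the following classification.

**Corollary 3.3.** *For a list of graphs closed under edge deletion, $n\ge2d^2$, and any penalized likelihood rule, the following are equivalent:*

1. *the rule is admissible;*
2. *the rule is an evidence rule;*
3. *every graph in the list is decomposable.*

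*For the list of all graphs and $n\ge\max(d,5)$, BIC is admissible if and only if $d\le3$.*

**Remark.** The proofs alter the rule only in how it chooses between one pair $L_0\subset L_1$. Since $L_0^+\subset L_1^+$, a dominating rule of this kind has unchanged accuracy under $L_0$, and under every other candidate except $L_1$. Its gain under $L_1$ is analytic in $K$, and hence strictly positive at almost every $K\in L_1^+$.

**Remark.** Theorems 3.1 and 3.2 also hold with an unknown mean and $n\ge d+1$. The centered scatter matrix is Wishart with $n-1$ degrees of freedom, and the criterion still has the form (3).

## 4 Discussion

These results identify a setting in which the frequentist case for evidence needs no agreement on a prior. Weak limits of Bayes rules form an essentially complete class (Wald, 1950; Brown, 1986). So in covariance selection with at least four variables, some limit of Bayes rules dominates BIC. For Models C, D and A with $n>d$, choosing between conjugate evidence and BIC amounts to choosing between two priors.

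The inadmissibility proofs are not constructive. They do not measure the gain, which may be small, and they do not show that a conjugate prior achieves it. We have also not settled general decomposable lists when $d\le n<2d^2$, or arbitrary lists that are not closed under edge deletion.

Theorem 2.2 applies to every linear precision structure, including those with equality constraints. It would be natural to ask whether Theorem 2.1 extends to the structures with closed-form evidence found by Chojecki et al. (2026).

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* 19, 716–723.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS.

Brown, L. D. and J. I. Marden (1989). Complete class results for hypothesis testing problems with simple null hypotheses. *Ann. Statist.* 17, 209–235.

Chojecki, A., P. Graczyk, H. Ishi and B. Kołodziejek (2026). A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.

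Cohen, A. and J. I. Marden (1989). On the admissibility and consistency of tests for homogeneity of variances. *Ann. Statist.* 17, 236–251.

Dempster, A. P. (1972). Covariance selection. *Biometrics* 28, 157–175.

Foygel, R. and M. Drton (2010). Extended Bayesian information criteria for Gaussian graphical models. *Adv. Neural Inf. Process. Syst.* 23.

Kiefer, J. and R. Schwartz (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36, 747–770.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Letac, G. and H. Massam (2007). Wishart distributions for decomposable graphs. *Ann. Statist.* 35, 1278–1323.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. AMS.

Marden, J. and M. D. Perlman (1980). Invariant tests for means with covariates. *Ann. Statist.* 8, 25–63.

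Matthes, T. K. and D. R. Truax (1967). Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* 38, 681–697.

Pisano, Z. M., D. Q. Naiman and C. E. Priebe (2021). Occam factor for Gaussian models with unknown variance structure. arXiv:2105.01566.

Rougier, J. and C. E. Priebe (2021). The exact form of the "Ockham factor" in model selection. *Amer. Statist.* 75, 288–293.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6, 461–464.

Sturmfels, B. and C. Uhler (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. *Ann. Inst. Statist. Math.* 62, 603–638.

Takada, Y. (1982). Admissibility of some variable selection rules in linear regression model. *J. Japan Statist. Soc.* 12, 45–49.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

## Appendix I

### Proof of Theorem 2.1

Call a function of $S$ a *transform on $L$* if it equals $\int e^{-\langle Y,S\rangle}\mu(dY)$ for a positive measure $\mu$ on the positive semidefinite matrices in $L$. Products of transforms are transforms.

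**Step 1: $p_G^{-\lambda}$ is a transform for decomposable $G$ and $\lambda=d^2-d/2$.**

Call a numbering of the vertices *perfect* if the earlier neighbors $Q_v$ of each vertex $v$ form a complete set. A decomposable graph has a perfect numbering beginning with any prescribed complete set. For every perfect numbering,

$$p_G=\prod_vs_v,\qquad s_v=|S_{Q_v\cup v}|/|S_{Q_v}|$$

(see Lauritzen, 1996). For $b>0$, Gaussian integration gives

$$\int_{\mathbb R^{Q_v\cup v}}|x_v|^{2b-1}e^{-x^\top Sx}\,dx=\pi^{|Q_v|/2}\,\Gamma(b)\,|S_{Q_v}|^{-1/2}s_v^{-b}.\tag{6}$$

This is a transform on $L_G$, of the kind used by Letac and Massam (2007). Define

$$h=\prod_v|S_{Q_v}|\,s_v^{|Q_v|+1}.$$

By (6), $h^{-1/2}\prod_vs_v^{-\gamma_v}$ is a transform whenever all $\gamma_v\ge0$.

The function $h$ does not depend on the numbering. Indeed, $\log h=\sum_v[f(Q_v\cup v)-f(Q_v)]$ with $f(Q)=|Q|\log|S_Q|$. Write $f(Q)=\sum_{B\subset Q}\tilde f(B)$ by Möbius inversion. Then $\log h$ is the sum of $\tilde f(B)$ over all nonempty complete sets $B$.

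Now fix one perfect numbering. For each of its last $d-1$ vertices $v$, take another perfect numbering that begins with $Q_v$, and choose $\gamma=0$ on $Q_v$ and $\gamma=d/2$ elsewhere. This gives the transform

$$h^{-1/2}p_G^{-d/2}|S_{Q_v}|^{d/2}.$$

In the fixed numbering, the choice $\gamma_v=d(d-1-|Q_v|)/2$ gives the transform

$$h^{-1/2}p_G^{-d^2/2}\prod_vs_v^{d(|Q_v|+1)/2}.$$

In the product of these $d$ transforms the powers of $h$ cancel, leaving $p_G^{-\lambda}$.

For Model C we have $p_L=(\operatorname{tr}S/d)^d$, and all its negative powers are transforms. For Models D and A, $\lambda=1/2$ works. When $d\le3$, $\lambda=1$ works for every graph. The only case that is not a disjoint union of cliques is the path $1$–$2$–$3$, where $p_G^{-1}$ is proportional to the product of two copies of (6) with $Q_v=\{2\}$ and $b=1$.

**Step 2: the priors.**

Let $\mu_L$ represent $p_L^{-\lambda}$. Following Kiefer and Schwartz (1965), put $K=I+Y$, where $Y$ has law proportional to $|I+Y|^{-n/2}\mu_L(dY)$. Since $\mathbb E_Ie^{-\langle Y,S\rangle}=|I+Y|^{-n/2}$, the normalizing constant is

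$$Z_L=\mathbb E_I\,p_L(S)^{-\lambda}\le\mathbb E_I|S|^{-\lambda}.$$

This is finite when $n>2\lambda+d-1$, which holds in each of the three stated cases. The evidence is

$$E_L=Z_L^{-1}\pi^{-nd/2}e^{-\operatorname{tr}S}\,p_L(S)^{-\lambda}.$$

The weights $w_L=Z_L\,\kappa(\dim L)^{-\lambda}$ therefore reproduce (3), proving (a).

For (b), let $\varphi=1\{p_{L_1}<cp_{L_0}\}$, and suppose a test $\varphi'$ dominates it. The two tests have equal power on $L_0^+$. By completeness, $\varphi'-\varphi$ is orthogonal under $P_I$ to every integrable function of the sufficient statistic of $L_0$, including $p_{L_0}^{-\lambda}$. Integrating the power inequality against the prior on $L_1^+$ now gives

$$\mathbb E_I\big[(\varphi'-\varphi)\big(p_{L_1}^{-\lambda}-(cp_{L_0})^{-\lambda}\big)\big]\ge0.$$

The integrand is nonpositive, so $\varphi'=\varphi$ almost everywhere, a contradiction. ∎

### Proof of Theorem 2.2

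Let $R$ be the set of $S$ on which the rule selects $L_0$ or $L_1$. It is scale invariant and contains a neighborhood of $S_0$. Let $y$ be the orthogonal projection of $S$ on $L_1$, and let $\mathsf m(\cdot)=P_I(S\in R,\ y\in\cdot)$. On $R$, the indicator of selecting $L_1$ is $\varphi(y)=1\{p_{L_1}<cp_{L_0}\}$.

**Step 1: approximation by Bayes tests.**

Let $\varphi'$ range over the scale-invariant $[0,1]$-valued functions of $y$. They form a convex weak-star compact subset of $L^\infty(\mathsf m)$. Put

$$\Delta_K(\varphi')=\mathbb E_K[1_R(\varphi'-\varphi)].$$

Replacing $\varphi$ by $\varphi'$ on $R$ changes the accuracy by $\Delta_K$ under $L_1$ and by $-\Delta_K$ under $L_0$. It has no effect under the other candidates. Integrating out $\operatorname{tr}S$ in the Wishart density gives

$$\Delta_K(\varphi')=|K|^{n/2}\,\mathbb E_I\big[1_R(\varphi'-\varphi)(\operatorname{tr}S)^a\langle K,S\rangle^{-a}\big].\tag{7}$$

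Choose dense sequences $(K_i^0)$ in $L_0^+$ and $(K_i^1)$ in $L_1^+\setminus L_0$. Let $\varphi_j$ maximize the smallest of the $2j$ gains $-\Delta_{K_i^0}$ and $\Delta_{K_i^1}$, $i\le j$. The maximum is nonnegative because $\varphi$ is a competitor.

By the minimax theorem, $\varphi_j$ also maximizes some convex combination of these gains. By (7), we may therefore take $\varphi_j=1$ where $F_j>0$ and $\varphi_j=0$ where $F_j<0$, for a function

$$F_j(y)=\sum_{i\le j}t_i^1\langle K_i^1,y\rangle^{-a}-\sum_{i\le j}t_i^0\langle K_i^0,y\rangle^{-a}$$

whose coefficients are nonnegative and not all zero.

Pass to a weak-star convergent subsequence, with limit $\varphi_\infty$. By continuity in $K$, all gains of $\varphi_\infty$ are nonnegative. By admissibility they are all zero. Uniqueness of Laplace transforms on $L_1$ then gives $\varphi_\infty=\varphi$, $\mathsf m$-almost everywhere. Since $\varphi$ takes only the values $0$ and $1$, it follows that $\varphi_j\to\varphi$ in $L^1(\mathsf m)$.

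**Step 2: restriction to one section.**

Write $y=y_0+u+v$, where $y_0$ is the projection of $\Sigma_0$, $u\in L_0$ and $v\in V$. The tie point has coordinates $(0,v_0)$ with $\Lambda(v_0)=c$. The density of $\mathsf m$ is bounded below near this point.

By Fubini's theorem, after passing to a subsequence there are $u_j\to0$ and a neighborhood $O$ of $v_0$ such that

$$\varphi_j(y_0+u_j+v)\longrightarrow1\{\Lambda(v)<c\}\quad\text{for almost every }v\in O.\tag{8}$$

Consider $F_j(y_0+u_j+v)$ as a function of $v$. The terms with $K_i^0$ are constant. Each term with $K_i^1$ is a nonnegative multiple of $(1+s\langle\omega,v\rangle)^{-a}$ for some $s>0$ and some unit vector $\omega$. So this function has the form (4), with $(\alpha_j,\beta_j,\nu_j)\ne0$. Multiply it by a positive constant so that $|\alpha_j|+\|\beta_j\|+\|\nu_j\|=1$.

The projection of the positive definite cone is open. Hence, for any compact subset of $\mathcal E$ and all large $j$, we have $1+s\langle\omega,v\rangle>0$ for $v$ in that subset and $(s,\omega)$ in the support of $\nu_j$. Applied to a ball about $0$, this bounds the supports. Applied to a slight dilation of a given $v\in\mathcal E$, it bounds $1+s\langle\omega,v\rangle$ away from zero.

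A subsequence of the normalized functions thus converges pointwise on $\mathcal E$ to a function $\Psi$ of the form (4), with $\nu$ supported on $\mathcal B$ and $|\alpha|+\|\beta\|+\|\nu\|=1$. The value, gradient and Laplacian of $\Psi$ at $0$ are $\alpha$, $\beta$ and $a(a+1)\|\nu\|$. Hence $\Psi\not\equiv0$.

By (8), $\Psi\ge0$ on $O\cap\{\Lambda<c\}$ and $\Psi\le0$ on $O\cap\{\Lambda>c\}$. So $\Psi$ vanishes on an open piece of $\{\Lambda=c\}$. Because $\dim V\ge2$, this level set is a connected analytic hypersurface, and $\Psi$ vanishes on all of it.

Convexity gives $\Psi\le0$ on $\{\Lambda>c\}$. A zero there would force $\Psi$ to vanish on that whole open set, and hence identically. ∎

## Appendix II

### Preliminary Lemmata

We first parameterize a family of fitted matrices for a cycle. The correlations are the familiar ones of an Ising ring.

**Lemma 1.** *Number the edges of a $k$-cycle in any order. Let $\xi_1,\dots,\xi_k\in(-1,1)$ and $\xi=\prod_j\xi_j$. There is a positive definite correlation matrix $\Sigma$, with inverse supported on the cycle, whose edge entries and determinant are*

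$$r_j=\frac{\xi_j+\prod_{i\ne j}\xi_i}{1+\xi},\qquad|\Sigma|=\frac{(1-\xi)^{k-2}}{(1+\xi)^k}\prod_j(1-\xi_j^2).\tag{9}$$

*Proof.* Let $T$ be the cyclic shift matrix with weights $\xi_j$ on the edges. Then $T^k=\xi I$ and $|I-T|=1-\xi$, and $TT^\top$ is diagonal with entries $\xi_j^2$. Put

$$\Sigma=\frac{1-\xi}{1+\xi}(I-T)^{-1}(I-TT^\top)(I-T^\top)^{-1}.$$

Positivity, the support of the inverse and the determinant can be read from this expression. The matrix product also equals $(I-T)^{-1}+(I-T^\top)^{-1}-I$. The entries then follow from $(I-T)^{-1}=(I+T+\dots+T^{k-1})/(1-\xi)$. ∎

To follow a level set $|\Sigma|=P>0$ into the complex domain, we solve (9) for $\xi_1$ and $\xi_2$. Take complex parameters $(\eta,\xi_3,\dots,\xi_k)$, and put

$$\zeta=\prod_{j\ge3}\xi_j,\qquad\Pi=\prod_{j\ge3}(1-\xi_j^2),\qquad\xi=\eta\zeta,\qquad m=\frac{P(1+\xi)^k}{(1-\xi)^{k-2}\,\Pi},\tag{10}$$

assuming $\Pi\ne0$ and $\xi\ne\pm1$. The equations $\xi_1\xi_2=\eta$ and $(1-\xi_1^2)(1-\xi_2^2)=m$ say that $\sigma_\pm=\xi_1\pm\xi_2$ satisfy $\sigma_\pm^2=(1\pm\eta)^2-m$. By (9),

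$$r_1\pm r_2=\frac{(1\pm\zeta)\sigma_\pm}{1+\xi}.\tag{11}$$

The two choices of sign for each $\sigma_\pm$ give *four points* $r$, which share the coordinates $r_3,\dots,r_k$.

**Lemma 2.** *(a) If the parameters lie in $(-1,1)$ and $m\le(1-|\eta|)^2$, then the four points are edge vectors from Lemma 1 with determinant $P$.*

*(b) The product $\Phi$ of the values of a holomorphic function at the four points is holomorphic in the parameters, wherever all four lie in its domain.*

*Proof.* In (a), $\xi_1$ and $\xi_2$ are real, with $|\xi_1\xi_2|<1$ and $(1-\xi_1^2)(1-\xi_2^2)>0$. So both lie in $(-1,1)$. In (b), the product is holomorphic in the parameters and $\sigma_\pm$, and even in each $\sigma_\pm$. It is therefore holomorphic in the parameters and $\sigma_\pm^2$. ∎

The last lemma supplies a tie point for Theorem 3.2. Let $G_1$ be a cycle of length $k\ge4$ together with $d-k$ isolated vertices. Number its edges in the cyclic order $1,3,2,4,5,\dots,k$. Let $G_0$ be obtained by deleting edges $1$ and $2$.

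**Lemma 3.** *For every strictly increasing $\kappa$ there is $\rho\in(0,1)$ with the following property. In the list consisting of Model C and all graphs, there are tie points for $G_0\subset G_1$ whose correlations $(\rho_3,\dots,\rho_k)$ on the edges of $G_0$ are arbitrarily close to $(\rho,\rho,1,\dots,1)$, with $\rho_3\ne\rho_4$.*

*Proof.* It suffices to treat $d=k$ without Model C. If $S$ is padded with an identity block, every graph fits exactly as well as its restriction to the original vertices, and extra edges only add penalty. Rescaling the variables leaves all comparisons of graphs unchanged, and makes Model C as poor as we wish.

Write $\kappa_e$ for the value of $\kappa$ on graphs with $e$ edges. Put $c=\kappa_{k-2}/\kappa_k$ and $\ell=k-4$.

*Four vertices.* Let $b^2=(1-\sqrt c)(1-\rho^2)$ and

$$S_*=\begin{pmatrix}1&\rho&0&-b\\ \rho&1&b&0\\0&b&1&\rho\\-b&0&\rho&1\end{pmatrix}.$$

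Then $S_*^{-1}=(2I-S_*)/(1-\rho^2-b^2)$, which is supported exactly on the four-cycle. For the graph $M$ with edges $\{1,2\}$ and $\{3,4\}$, we have $p_M=(1-\rho^2)^2$ and $|S_*|=cp_M$.

Let $\bar H\ne M$ have at most three edges, and let $\rho\uparrow1$. If $\bar H\supset M$, the forest formula gives $p_{\bar H}/p_M\to1$. Otherwise $p_{\bar H}/p_M\to\infty$, either by the forest formula or because a triangle has $p_{\bar H}=1-\rho^2-b^2$. We can thus fix $\rho$ so that

$$\kappa_{\ell+e(\bar H)}\,p_{\bar H}(S_*)>\kappa_{k-2}\,p_M(S_*)\tag{12}$$

for all such $\bar H$, where $e(\cdot)$ counts edges.

*Subdividing an edge.* Let $X\sim N_4(0,S_*)$ and $J=\rho/(1-\rho^2-b^2)$. With $W$ an independent Brownian bridge, put

$$Y_t=(1-t)X_4+tX_3+J^{-1/2}W_t.$$

Let $S_\epsilon$ be the covariance matrix of $X,Y_\epsilon,\dots,Y_{\ell\epsilon}$. The conditional density of the bridge cancels the $X_3X_4$ term in the density of $X$. Hence $S_\epsilon^{-1}$ is supported exactly on the subdivided cycle, which we identify with $G_1$. Its edges $1$ and $2$ are $\{4,1\}$ and $\{2,3\}$. Call the vertices $Y_0=X_4,Y_\epsilon,\dots,Y_{\ell\epsilon}$ the *cluster*.

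Use as coordinates $X$ and the increments $(J/\epsilon)^{1/2}(Y_{i\epsilon}-Y_{(i-1)\epsilon})$. As $\epsilon\downarrow0$, their covariance tends to $S_*\oplus I_\ell$. Put $p_H^\circ=(J/\epsilon)^\ell p_H(S_\epsilon)$. Then

$$p^\circ_{G_1}\to(1-\rho^2-b^2)^2,\qquad p^\circ_{G_0}\to(1-\rho^2)^2.$$

These limits and those below are locally uniform in $b$. By changing $b$ by $o(1)$, we can therefore make $G_0$ and $G_1$ tie exactly.

*The other graphs.* Any $H\ne G_1$ with at least $k$ edges loses to $G_1$, since $p_H\ge|S_\epsilon|=p_{G_1}$, with equality only if $H\supset G_1$. So suppose $e(H)<k$.

If $H$ restricted to the cluster is disconnected, then $p_H^\circ\to\infty$. Otherwise, along a subsequence, $K=\hat\Sigma_H^{-1}$ would satisfy $\operatorname{tr}(KS_\epsilon)=k$ with $|KS_\epsilon|$ bounded below. The quadratic forms of $K$ and $S_\epsilon^{-1}$ would then be uniformly comparable. Split the cluster into two nonempty parts with no edge of $H$ between them. The form of $K$ is additive over their indicator vectors. The form of $S_\epsilon^{-1}$ has order $1/\epsilon$ on each indicator but is bounded on their sum, a contradiction.

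If the restriction is connected, contract the cluster to obtain a simple graph $\bar H$ on four vertices, with $e(H)\ge\ell+e(\bar H)$. In the new coordinates, the $X$-block of any $K\in L_H$ lies in $L_{\bar H}$. Apply Fischer's inequality $|K|\le|K_{11}||K_{22}|$ to the two diagonal blocks in the second formula of (2). This gives

$$\liminf p_H^\circ\ge p_{\bar H}(S_*).$$

By (12) and the monotonicity of $\kappa$, the graph $H$ loses unless $\bar H=M$ and $e(H)=k-2$.

In that remaining case, $H$ is a forest consisting of $\{1,2\}$, a spanning tree of the cluster, and one edge from vertex $3$ to the cluster. For small $s\ne t$ we have

$$1-\operatorname{corr}(Y_s,Y_t)^2\sim\frac{|s-t|}J,\qquad\frac d{dt}\operatorname{corr}(X_3,Y_t)\Big|_{t=0}=\frac{1-\rho^2+b^2}2>0.$$

By the forest formula, $G_0$ is the unique best such graph for small $\epsilon$.

Thus $S_\epsilon$ is a tie point, and its correlations have the required limit. Since $\nabla\Lambda\ne0$ on $\{\Lambda=c\}$, every sufficiently close value of the statistic of $G_0$ also carries a tie point. So we may arrange that $\rho_3\ne\rho_4$. ∎

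### Proof of Theorem 3.1

Let $L_0$ be Model D if it is in the list, and Model C otherwise. Choose $S_0$ with $S_0^{-1}\in L_G$ and $p_G(S_0)=cp_{L_0}(S_0)$. Model A has the same fit as $G$ and a larger penalty. If both C and D are present, rescale the variables so that C loses. Then $S_0$ is a tie point for $L_0\subset L_G$.

Suppose the rule is admissible, and take $\Psi$ from Theorem 2.2. The matrix $\Sigma_0$ is diagonal. Restrict $v$ to the edges of a chordless cycle of length $k\ge4$, using their correlations $r_1,\dots,r_k$ as coordinates. Write $\langle\omega,v\rangle=\omega\cdot r$ in these coordinates.

Because the cycle has no chords, padding the matrix of Lemma 1 with an identity block shows that its edge vector lies in $\mathcal E$, with $\Lambda=|\Sigma|$. Taking $\xi_1=\xi_2=0$ shows that the tube contains every $r$ with

$$\operatorname{Re}r_1=\operatorname{Re}r_2=0,\qquad|\operatorname{Re}r_j|<1\quad(j\ge3).\tag{13}$$

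Apply Lemma 2 to $\Psi$, with $P=c$. The product $\Phi$ vanishes for all small real parameters, since there $m$ is close to $c<1$. It therefore vanishes along every path from the origin on which the four points stay in the tube.

**Step 1: a path to infinity.**

For small $\epsilon>0$ and $|\theta|\le2\pi/3$, define

$$\chi(\theta)=\left(\frac{\sin\theta}{\sin((1+2\epsilon)\theta)}\right)^{1/2}e^{-i\epsilon\theta},\qquad\text{so that}\qquad1-\chi(\theta)^2=\frac{\sin(2\epsilon\theta)}{\sin((1+2\epsilon)\theta)}\,e^{i\theta}.$$

Values at $\theta=0$ are given by continuity. Choose angles $\theta_3,\dots,\theta_k$ summing to zero, made up of pairs $(\pi/3,-\pi/3)$ and, if $k$ is odd, one triple $(\pi/3,\pi/3,-2\pi/3)$. This is where $k\ge4$ is needed.

Put $\tau=(1-\xi)/(1+\xi)$. When $\zeta\ne0$ we may use $\tau$ as a parameter in place of $\eta$. The path has four legs:

1. With $\eta=0$, increase $\xi_3=\dots=\xi_k$ from $0$ to $\chi(0)$.
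2. Decrease $\tau$ from $1$ to $\epsilon$.
3. With $\tau=\epsilon$, put $\xi_j=\chi(t\theta_j)$ and increase $t$ from $0$ to $1$.
4. Decrease $\tau$ toward $0$.

On the first leg, Lemma 2(a) applies while $m\le1$, and (13) holds afterwards.

On the other legs, $\xi\in[0,1)$. Both $\zeta$ and $\Pi$ are positive because the angles sum to zero, and $\zeta=1+O(\epsilon)$ and $\Pi=O(\epsilon^2)$. Hence $m\ge c/\Pi>(1+\eta)^2$ for small $\epsilon$. By (11), $r_1$ and $r_2$ are purely imaginary.

It remains to check the other coordinates. If $\xi_j=\chi(\theta)=e^{-z}$, then

$$r_j=\cosh z-\tau\sinh z,\qquad z=\epsilon\frac\theta{\sin\theta}e^{i\theta}+O(\epsilon^2).$$

In particular $\operatorname{Re}r_j>-1$. For $0\le\tau\le\epsilon$, uniformly in $\theta$,

$$\operatorname{Re}r_j=1+\frac{\epsilon^2\theta}{2\sin^2\theta}\Big(\theta\cos2\theta-\frac\tau\epsilon\sin2\theta\Big)+O(\epsilon^3).$$

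At $\tau=\epsilon$, the coefficient of $\epsilon^2$ is even in $\theta$ and equals $-1/2$ at $\theta=0$. It is negative on the whole range, because $\sin2\theta>\theta\cos2\theta$ on $(0,2\pi/3]$. This inequality is immediate up to $\pi/2$, and beyond that it follows from $\tan2\theta-\theta\le\sqrt3-2\pi/3<0$.

At $\tau=0$ and $\theta=\theta_j$, the coefficient is negative because $\cos2\theta_j=-1/2$. Since $r_j$ is affine in $\tau$, and $r_j=\chi(0)<1$ at the start of the second leg, (13) holds on legs 2–4 for small $\epsilon$. Fix such an $\epsilon$.

At the point $(\chi(\theta_j))_{j\ge3}$, the $\xi_j^2$ are not all equal, so $d\zeta$ and $d\Pi$ are linearly independent. Near this point, the set $\mathcal M=\{\zeta>0,\ \Pi>0\}$ is therefore an open piece of $\mathbb R^2\times\mathbb C^{k-4}$ in holomorphic coordinates that begin with $(\zeta,\Pi)$.

Our inequalities are strict, so the fourth leg can be followed from every nearby point of $\mathcal M$. Along it, $m\to\infty$ and at least one of the four points is a zero of $\Psi$. By (11), each such point of $\mathcal M$ yields a sequence of zeros satisfying (13), with

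$$(r_1,r_2)=\tfrac i2\sqrt m\,(u+o(1)),\qquad r_j\to w_j:=\tfrac12(\xi_j+\xi_j^{-1})\quad(j\ge3).\tag{14}$$

Here $|\operatorname{Re}w_j|<1$, and $u$ is one of $\pm(1,\zeta)$ and $\pm(\zeta,1)$.

**Step 2: such zeros are impossible.**

Let $\mathcal N=\{(s,\omega):(\omega_1,\omega_2)\ne(0,0)\}$. For all but countably many directions $u\in\mathbb R^2$, we have $\omega_1u_1+\omega_2u_2\ne0$ for $\nu$-almost every point of $\mathcal N$. We use only those points of $\mathcal M$ for which both $(1,\zeta)$ and $(\zeta,1)$ have this property. They are dense in $\mathcal M$. Along the corresponding sequences, $|\operatorname{Im}(\omega\cdot r)|\to\infty$ almost everywhere on $\mathcal N$.

At a zero $r$ of $\Psi$,

$$\Psi(\operatorname{Re}r)=\int\big[g_s(\omega\cdot\operatorname{Re}r)-\operatorname{Re}g_s(\omega\cdot r)\big]\,d\nu.$$

Along (14), $\operatorname{Re}r$ converges to a point $x\in\mathcal E$, so the left side is bounded. The integrand is nonnegative. On $\mathcal N$ it tends to $s^{-2}(1+s\,\omega\cdot x)^{-a}$, interpreted as $+\infty$ when $s=0$. Fatou's lemma gives $\int_{\mathcal N}s^{-2}\,d\nu<\infty$.

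We may therefore separate the terms of $g_s$ on $\mathcal N$ and write

$$\Psi(r)=\Psi_\infty(r_3,\dots,r_k)+b_1r_1+b_2r_2+\int_{\mathcal N}s^{-2}(1+s\,\omega\cdot r)^{-a}\,d\nu.\tag{15}$$

Here $b_1,b_2$ are real, and $\Psi_\infty$ is holomorphic on the product of the strips $|\operatorname{Re}r_j|<1$.

Along (14), the integral in (15) tends to zero by dominated convergence. Dividing by $\sqrt m$ gives $b_1u_1+b_2u_2=0$. As $\zeta$ varies we obtain two independent directions $u$, so $b_1=b_2=0$. Taking the limit in (15) now gives $\Psi_\infty(w)=0$.

By continuity this holds throughout our piece of $\mathcal M$. A holomorphic function that vanishes on an open piece of $\mathbb R^2\times\mathbb C^{k-4}$ vanishes in a complex neighborhood of it. The map $(\xi_j)\mapsto(w_j)$ is open, so $\Psi_\infty\equiv0$.

Then (15) gives $\Psi(0)\ge0$. But $\Lambda(0)=1>c$, so Theorem 2.2 gives $\Psi(0)<0$, a contradiction. ∎

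### Proof of Theorem 3.2

The list is closed under edge deletion and contains a non-decomposable graph. It therefore contains a pair $G_0\subset G_1$ as in Lemma 3. Take $\rho$ from that lemma, and a tie point whose correlations $\boldsymbol\rho=(\rho_3,\dots,\rho_k)$ are close to $\boldsymbol\rho^*=(\rho,\rho,1,\dots,1)$, with $\rho_3\ne\rho_4$. The required closeness is determined below.

Suppose the rule is admissible. Theorem 2.2 gives a function $\Psi(r_1,r_2)$ of the two remaining edge correlations. Write $\mathcal E_{\boldsymbol\rho}$ and $\Lambda_{\boldsymbol\rho}$ to show the dependence on $\boldsymbol\rho$.

Given a correlation matrix for a four-cycle, we can glue a Markov chain with successive correlations $\rho_4,\dots,\rho_k$ along an edge of correlation $\rho_4\cdots\rho_k$. We take the two pieces to be conditionally independent given the endpoints of that edge. This preserves the determinant ratio defining $\Lambda$, so

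$$\mathcal E_{\boldsymbol\rho}\supset\mathcal E_{(\rho_3,\ \rho_4\cdots\rho_k)},\qquad\Lambda_{\boldsymbol\rho}\ge\Lambda_{(\rho_3,\ \rho_4\cdots\rho_k)}.\tag{16}$$

**Step 1: a path on which the fixed correlations do not move.**

Use (10) with $P=c\prod_{j\ge3}(1-\rho_j^2)$, taking $\xi$ as a parameter in place of $\eta$. The conditions $r_j=\rho_j$ define the complex curve

$$\xi_j^2-(1+\xi)\rho_j\xi_j+\xi=0\qquad(j\ge3).\tag{17}$$

Let $\xi_j'=\xi/\xi_j$ be the other root. Then $(1-\xi_j^2)(1-\xi_j'^2)=(1+\xi)^2(1-\rho_j^2)$, and hence

$$m=c(1+\xi)^2\prod_{j\ge3}\frac{1-\xi_j'^2}{1-\xi^2}.\tag{18}$$

Let $\xi$ run through a real interval $[0,\xi^\dagger]$, where $\xi^\dagger<1$ will be chosen in terms of $\rho$ and $c$ only. Set

$$\xi_j=\tfrac12\big[(1+\xi)\rho_j+\sqrt{D_j}\big],\qquad D_j=(1+\xi)^2\rho_j^2-4\xi.$$

Take the nonnegative root when $D_j\ge0$. When $D_j<0$, take the root with positive imaginary part for $j=3$ and with negative imaginary part for $j=4$. For $j\ge5$, we have $D_j>0$ on the whole interval if $\boldsymbol\rho$ is close to $\boldsymbol\rho^*$.

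By (11) and (18), the set of four points $(r_1,r_2)$ depends continuously on $(\xi,\boldsymbol\rho)$, up to and including $\boldsymbol\rho=\boldsymbol\rho^*$.

**Step 2: the path at $\boldsymbol\rho^*$.**

At $\boldsymbol\rho^*$ we have $\xi_j=1$ and $\xi_j'=\xi$ for $j\ge5$, so the formulas reduce to those for $k=4$. While $D_3\ge0$, we have $\xi_3=\xi_4\ge\sqrt\xi$. Afterwards $\xi_4=\bar\xi_3$, and

$$\zeta=\xi,\qquad\eta=1,\qquad m=c(1-\rho^2)\Big(\frac{1+\xi}{1-\xi}\Big)^2.$$

Throughout, $0<\zeta<1$, $0\le\eta\le1$ and $m>0$.

We claim that the real parts of the four points lie in $\mathcal E_{(\rho,\rho)}$. If $m\le(1-\eta)^2$, this is Lemma 2(a). Otherwise $r_1-r_2$ is purely imaginary, so the real part has the form $(x,x)$, with

$$|x|<\frac{(1+\zeta)(1+\eta)}{2(1+\zeta\eta)}\le1.$$

These correlations are realized by the positive definite matrix

$$\begin{pmatrix}1&x\\x&1\end{pmatrix}\otimes\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},$$

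which proves the claim.

Choose $\xi^\dagger$ so close to $1$ that $D_3<0$ and $m>4$ there. At $\xi^\dagger$, all four points then have real part $(0,0)$, where $\Lambda_{(\rho,\rho)}=1$.

**Step 3: the contradiction.**

By continuity, compactness and (16), the following holds once $\boldsymbol\rho$ is close enough to $\boldsymbol\rho^*$. The four points stay in the tube over $\mathcal E_{\boldsymbol\rho}$ along the whole path, and at its end their real parts lie in $\{\Lambda_{\boldsymbol\rho}>c\}$.

The curve (17) is smooth along the path. Where no $D_j$ vanishes, $\xi$ is a local coordinate. Since $\rho_3\ne\rho_4$, at most one $D_j$ vanishes at a time. At such a point $\xi_j$ is a local coordinate, because the derivative of the $j$th equation with respect to $\xi$ is $1-\rho_j\xi_j\ne0$.

By Lemma 2, the product $\Phi$ of the four values of $\Psi$ is holomorphic on the curve near the path. It vanishes for small real $\xi$, where $m$ is close to $c<1$. By the identity theorem it vanishes along the entire path.

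At the end of the path, $\Psi$ therefore has a zero whose real part lies in $\{\Lambda_{\boldsymbol\rho}>c\}$. This contradicts (5). ∎
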